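\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\ip[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
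\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\title{A Uniform Arrhenius Bound for Stochastic Gradient Dynamics on Globally Subanalytic Objectives and Its Applications to Robustness without Coercivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper bounds how far noise with bounded, but otherwise arbitrary, adapted covariance can raise the energy of continuous-time gradient and heavy-ball dynamics. The objective ranges over a globally subanalytic family of $\mathcal C^1$ functions, such as the polynomials of a given degree and dimension. Under covariance at most $\sigma^2$, the probability of climbing through a given energy band of height $h$ by time $T$ is shown to be at most $(2+\Theta)^C e^{-(2-\varepsilon)h/\sigma^2}$. Here $\Theta=T/m$ for the heavy ball of mass $m$, and $\Theta=L^2T/h$ for gradient dynamics stopped before the gradient norm exceeds $L$. The constant $C$ depends only on the family and on $\varepsilon$, and the exponent $2$ is optimal. For a globally subanalytic $\mathcal C^2$ objective that is bounded below and has closed sublevel sets, it follows that the dynamics never explode and that the energy overshoots by $O(\sigma^2\log t)$. Up to an error of this order, the energy also falls to the largest of finitely many singular levels. Neither coercivity nor a Lipschitz gradient is assumed. A rational objective satisfying the Polyak--\L{}ojasiewicz condition shows that, for gradient dynamics, the logarithm cannot be removed even at a single time. The results are applied to overparameterized policy optimization for the linear quadratic regulator and to polynomial networks.
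\end{abstract}

\section{Introduction}
The noise that enters a gradient method is rarely isotropic or stationary. Its covariance changes with the data, the iterate and the time, and often only an upper bound $\sigma^2$ is known. Noise-to-state stability (NSS) \cite{DKW01} asks for guarantees that depend on this bound alone. Cui, Jiang and Sontag \cite{CJS25} derived NSS and its small-covariance variant from generalized Polyak--\L{}ojasiewicz (PL) conditions. They build Lyapunov functions from the objective $\Jcal$, and therefore assume that $\Jcal$ is coercive. They also require either a globally Lipschitz gradient or parameters that are tuned to the growth of the Hessian. Overparameterized problems typically meet neither requirement. Their minimizers form an unbounded set, and noise carries the state along this set into regions of ever larger curvature.

The basic question is then whether noise can drive the state far uphill. If $\norm{\nabla^2\Jcal}\le L_2$ on $\R^n$, It\^o's formula for $e^{2\Jcal/\sigma^2}$ bounds the probability of a rise by $h$ within time $T$ by $e^{nL_2T}e^{-2h/\sigma^2}$. This is void once $L_2T$ is large. For general smooth objectives the loss is real, since state-dependent noise can push a particle up a rippled slope at positive speed \cite{But87}. Sharper estimates are available for reversible diffusions \cite{BEGK04} and, by large deviations, for a fixed objective as the noise vanishes \cite{FW12,AIMM24}. Lyapunov functions for stiff potentials have been built under conditions that compare the Hessian with the gradient \cite{HM19}. Motion along a set of minimizers has been described by limit theorems \cite{Kat91,LWA22}; see also \cite{Lar26}. To our knowledge, no bound with a polynomial prefactor was known for arbitrary adapted covariance that is uniform even over the polynomials of a given degree.

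In this paper, we prove such a bound for every globally subanalytic family of $\mathcal C^1$ objectives. Theorem~\ref{thm:main} states that
\begin{align*}
\Prob\{\text{the energy climbs from } a \text{ to } a+h \text{ by time } T\}\le(2+\Theta)^C e^{-(2-\varepsilon)h/\sigma^2}.
\end{align*}
For the overdamped Langevin diffusion, the energy is $\Jcal$ and $\Theta=L^2T/h$, where $L$ bounds the gradient along the stopped trajectory. For the underdamped diffusion with mass $m$, the energy includes a kinetic term and $\Theta=T/m$, so no derivative of $\Jcal$ enters at all. The constant $C$ depends only on the family and on $\varepsilon$. The exponent is, up to $\varepsilon$, the Arrhenius exponent of isotropic noise with covariance $\sigma^2I_n$.

Two robustness estimates follow for a globally subanalytic $\mathcal C^2$ objective that is bounded below and has closed sublevel sets. They hold with constant parameters and for every $\sigma$. First, solutions exist for all time, and the energy exceeds its initial value by $O(\sigma^2\log t)$. Second, up to an error of that order, the energy falls at a polynomial rate to the largest of finitely many singular levels. This level is the optimal value if $\Jcal$ satisfies the $\Kcal$-PL condition of \cite{CJS25} and is either coercive or has a Lipschitz gradient on $\R^n$. We also give a rational function with the classical PL property on which arbitrarily weak time-varying noise raises the loss of the overdamped diffusion to order $\sigma^2\log t$. Hence NSS of the loss fails in this generality, and the logarithmic estimate is its sharp replacement.

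The main tool is a supply of Lyapunov functions whose Hessians do not depend on the stiffness of $\Jcal$. Their construction follows the theory of Lipschitz stratifications of Mostowski and Parusi\'nski \cite{Mos85,Par94}, which lifts vectors to Lipschitz vector fields. We show that the lift can be chosen to be a gradient, which makes It\^o's formula applicable. Comparing a noisy trajectory with gradient motion on a nearby stratum is an idea from the analysis of subgradient methods \cite{BHS24}. Lipschitz stratifications were used for that purpose in \cite{LS25,CS26}, for one locally Lipschitz objective at a time. Here the comparison must be uniform over a family, and we organize it as an induction on the dimension of the strata.

Section 2 collects notation and known facts. Section 3 constructs the Lyapunov functions. Section 4 proves the Arrhenius bound, the robustness estimates and the necessity of the logarithm. Section 5 treats the applications, and Section 6 contains concluding remarks.

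\section{Notations and Facts}
\subsection{Notations}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\Ball(p,r)$ for a closed ball, and $\Lip$ for a global Lipschitz constant. A number is \emph{dyadic} if it is an integer power of $2$. The fiber of $F\subset\R^l\times\R^n$ over $b\in\R^l$ is $F_b$. The positive constants $c$ and $C$ may change from line to line. Processes are defined on a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\},\Prob)$ satisfying the usual conditions, and $B$ is an $\{\mathcal F_t\}$-Brownian motion.

\subsection{Notions of Tame Geometry}
A set or function is called \emph{tame} if it is globally subanalytic. Semialgebraic sets and functions are tame. We use the following standard facts \cite{DM96}. Tameness is preserved by Boolean operations, projections, fiberwise closure and differentiation. The finite fibers of a tame set have bounded cardinality. For a nonempty tame set $F$, $\dim(\overline F\setminus F)<\dim F$. A tame function of one variable grows at most polynomially.

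Given finitely many tame sets and functions, the ambient space splits into finitely many analytic \emph{cells}, compatible with the sets, on which the functions are analytic. A cell is built one coordinate at a time, as a graph or an open band over the preceding cell. This has two consequences for a cell in $\R^l\times\R^k$. A tangent vector of the form $(0,\zeta)$ is tangent to the fiber of the cell. If all such vectors are tangent at one point, the cell is an open subset of the product of a cell in $\R^l$ with $\R^k$.

\begin{definition}(Tame Family)
A collection $\Tcal=\{f_\alpha\}$ of $\mathcal C^1$ functions on open subsets of $\R^n$, with a finite-dimensional parameter $\alpha$, is a tame family if $(\alpha,x)\mapsto f_\alpha(x)$ is tame.
\end{definition}
By adding parameters, we always assume that $\Tcal$ contains, with $f$, the functions $x\mapsto(f(\sqrt h\,x)-a)/h$ for all $h>0$ and $a\in\R$.

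A tame set $M\subset\R^l\times\R^n$ is a \emph{$k$-graph} if, after a permutation of the coordinates of $\R^n$, each fiber is parameterized by $q(b,\xi)=(\xi,g(b,\xi))$, $\xi\in U_b$. Here $U_b\subset\R^k$ is open and possibly empty, $g$ is analytic in $\xi$, and $\norm{Dg}\le n$. Throughout, $D$ is the derivative in $\xi$, and $\de$ applied to a tame map is its differential along a cell.

\subsection{Useful Facts}
\begin{lemma}\label{lm:graphs}
A tame set $F\subset\R^l\times\R^n$ with fibers of dimension at most $k$ is the union of finitely many $k$-graphs and a tame set with fibers of dimension less than $k$. A given tame function on $F$ can be made analytic in $\xi$ on each graph.
\end{lemma}
\begin{proof}
Outside a set of dimension less than $k$, each fiber is a $\mathcal C^1$ manifold of dimension $k$. Sort its points by the largest Pl\"ucker coordinate of the tangent plane. By Cramer's rule, this plane is the graph of a matrix with entries in $[-1,1]$ over the corresponding coordinates $\xi$. Split each class into cells, with $b$ and $\xi$ as the first variables. The cells with $k$-dimensional fibers are $k$-graphs.
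\end{proof}

\begin{lemma}[{Preparation theorem \cite{Par94,LR97}; see \cite[Theorem 2.4]{CM11}}]\label{lm:prep}
Given finitely many tame sets and functions in $\R^l\times\R$, there is a finite tame partition, compatible with the sets, into graphs $\{t=t_0(b)\}$ and bands $\{t_-(b)<t<t_+(b)\}$ over tame bases; a band may be unbounded. For each band there is a tame function $\theta(b)$, whose graph misses the band, such that each given function has there the form
\begin{align}\label{eq:prep}
a_0(b)\,|t-\theta(b)|^{r_0}\,\Upsilon(\varphi_1,\dots,\varphi_N),\qquad \varphi_i=a_i(b)\,|t-\theta(b)|^{r_i}.
\end{align}
The $a_i$ are tame, the $r_i$ are rational, the $\varphi_i$ are bounded, and $\Upsilon$ is analytic and nonzero on the closure of the range of $(\varphi_1,\dots,\varphi_N)$.
\end{lemma}

\begin{lemma}[Whitney--Glaeser extension \cite{Gla58}]\label{lm:whitney}
Let $F\subset\R^n$ be closed. Suppose that $\mathsf n:F\to\R^n$ satisfies $\norm{\mathsf n(p)-\mathsf n(p')}\le K\norm{p-p'}$ and $|\ip{\mathsf n(p)}{p-p'}|\le K\norm{p-p'}^2$ for all $p,p'\in F$. Then some $W\in\mathcal C^1(\R^n)$ has $\nabla W=\mathsf n$ on $F$ and $\Lip\nabla W\le C(n)K$.
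\end{lemma}

\begin{lemma}[Girsanov's theorem under conditioning; cf.\ \cite{Leo12}]\label{lm:girsanov}
Let $\Prob(A)>0$ and $\Q=\Prob(\,\cdot\mid A)$. There is a predictable process $w$ such that $B-\int_0^\cdot w\,\de t$ is a $\Q$-Brownian motion on $[0,T]$ and $\E_\Q\int_0^T\norm{w}^2\de t\le2\log(1/\Prob(A))$.
\end{lemma}
\begin{proof}
We recall the argument of \cite{Leo12}. For a bounded simple predictable $\varphi$, Jensen's inequality and the exponential martingale give $\E_\Q[\int\ip{\varphi}{\de B}-\frac12\int\norm{\varphi}^2\de t]\le\log(1/\Prob(A))$. By scaling $\varphi$, the functional $\varphi\mapsto\E_\Q\int\ip{\varphi}{\de B}$ has squared norm at most $2\log(1/\Prob(A))$ in $L^2(\Q\otimes\de t)$. Let $w$ represent it. Then $B-\int w\,\de t$ is a continuous $\Q$-martingale with the quadratic variation of $B$, and L\'evy's theorem applies.
\end{proof}

\section{Lyapunov Functions for Tame Objectives}
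\subsection{Gauges}
We measure a tangent vector by the relative change that it causes in finitely many functions.

\begin{definition}(Gauge)
A gauge $\Acal$ on $\R^l$ is a decomposition into cells together with a finite list of tame functions, each of which is analytic and of constant sign ($+$, $-$ or $0$) on every cell. If $\beta$ is tangent at $b$ to the cell containing $b$, then $|\beta|_\Acal$ is the least $N\ge0$ such that $|\de\varphi(\beta)|\le N|\varphi(b)|$ for all listed $\varphi$. For other vectors at $b$, $|\beta|_\Acal=\infty$.
\end{definition}
At each point, $|\cdot|_\Acal$ is a seminorm on the tangent space of the cell. We say that $\Acal$ \emph{dominates} $\Acal_1$ through a tame map $\pi$ if the domain of $\pi$ is a union of cells, $\pi$ maps each of them analytically into a cell of $\Acal_1$, and $|\de\pi(\beta)|_{\Acal_1}\le|\beta|_\Acal$. By listing the compositions with $\pi$ and refining the cells, one obtains a gauge that dominates finitely many given gauges through given maps and lists finitely many given functions. Partially defined functions are extended by zero.

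\begin{lemma}\label{lm:gauge}
Let $\Acal$ be a gauge on $\R^l\times\R^k$.
\begin{enumerate}
\item There is a gauge $\Acal'$ on $\R^l$ such that, for every point $(b,\xi)$ and every vector $\beta$ at $b$, some $\zeta\in\R^k$ satisfies $|(\beta,\zeta)|_\Acal\le C|\beta|_{\Acal'}$.
\item If $k\ge1$, there is a tame set $Y$ with nonempty closed fibers of dimension less than $k$ such that $|(0,\zeta)|_\Acal\le C\norm{\zeta}/\dist(\xi,Y_b)$ at every point $(b,\xi)\notin Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
For Statement 1, it suffices by induction to take $k=1$. Apply Lemma~\ref{lm:prep} to the cells and functions of $\Acal$. Let $\Acal'$ be compatible with all bases, and let it list the functions $t_0$, $t_\pm$, $\theta$, $a_i$, and $\varphi(b,t_0(b))$ for $\varphi$ listed in $\Acal$. If $|\beta|_{\Acal'}<\infty$, then $\beta$ is the velocity of a curve in a cell of $\Acal'$. On a graph, lift this curve by $t=t_0(b)$. On a band, lift it by keeping $t-\theta(b)$ constant. For a short time the lifted curve stays in its piece, hence in a cell of $\Acal$. In \eqref{eq:prep} only the $a_i$ vary along it. The bound follows because the $\varphi_i$ and $\nabla\Upsilon/\Upsilon$ are bounded.

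For Statement 2, apply Lemma~\ref{lm:prep} with each coordinate $\xi_j$ in turn as the last variable. Let $Y$ be the fiberwise closure of the union of all graph pieces and all graphs of the functions $\theta$. Off $Y$, the $j$th coordinate vector is tangent to the cell. By \eqref{eq:prep}, its gauge is at most $C/|\xi_j-\theta|\le C/\dist(\xi,Y_b)$.
\end{proof}

\subsection{Lifting by Gradient Fields}
The lifts in Lemma~\ref{lm:gauge} are chosen separately at each point. The next theorem assembles them into one gradient field.

\begin{theorem}\label{thm:lift}
For every gauge $\Acal$ on $\R^l\times\R^n$, there are a gauge $\Acal_0$ on $\R^l$ and a constant $C$ with the following property. If $\beta$ is a vector at $b$ with $|\beta|_{\Acal_0}\le1$, then some $V\in\mathcal C^1(\R^n)$ satisfies $\Lip\nabla V\le C$ and
\begin{align}\label{eq:lift}
|(\beta,\nabla V(x))|_\Acal\le C\quad\text{at }(b,x),\qquad\forall x\in\R^n.
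\end{align}
\end{theorem}
\begin{proof}
Call a tame set $F\subset\R^l\times\R^n$ \emph{liftable} if the theorem holds for every $\Acal$ when \eqref{eq:lift} is required only for $x\in F_b$. The set $O=\R^l\times\{0\}$ is liftable: take $V=0$ and let $\Acal_0$ dominate $\Acal$ through $b\mapsto(b,0)$. We show that
\[
F=O\cup F^0\cup M^1\cup\dots\cup M^j
\]
is liftable whenever the $M^i$ are $k$-graphs and $F^0$ has fibers of dimension less than $k$. The case $k=n$ is the theorem. We use induction on $k$ and then on $j$. For $j=0$, either $k=0$ and $F=O$, or Lemma~\ref{lm:graphs} reduces the claim to $k-1$. Let $j\ge1$, and let $q(b,\xi)$, $\xi\in U_b$, parameterize $M=M^j$.

Step 1: we choose the gauges. Let $\Bcal$ be a gauge on $\R^l\times\R^k$ that dominates $\Acal$ through $(b,\xi)\mapsto(b,q)$ and lists the entries of $Dq$. Take $Y$ from Lemma~\ref{lm:gauge} for $\Bcal$, and add $\partial U_b$ to $Y_b$; if $k=0$, let $Y=\emptyset$. Let $F'_b$ be the closure of
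\[
(O\cup F^0\cup M^1\cup\dots\cup M^{j-1})_b\ \cup\ q(b,Y_b\cap U_b)\ \cup\ (\overline{M_b}\setminus M_b).
\]
The set $F'$ is liftable by induction. Put $\varrho(\xi)=\dist(q(b,\xi),F'_b)$. Following the segment from $\xi$ to a nearest point of $Y_b$ shows that $\varrho(\xi)\le C\dist(\xi,Y_b)$. Where $\varrho>0$, we therefore have
\begin{align}\label{eq:regular}
|(0,\zeta)|_\Bcal\le C\norm{\zeta}/\varrho,\qquad\norm{D^2q}\le C/\varrho .
\end{align}
Moreover, $\Ball(\xi,c\varrho(\xi))\subset U_b\setminus Y_b$, and on this ball $\varrho$ differs from $\varrho(\xi)$ by at most a factor $2$.

On the space of triples $(b,x,\xi)$, take a gauge that dominates $\Bcal$ through the projection and lists the coordinates of $q(b,\xi)-x$. Statement 1 of Lemma~\ref{lm:gauge} yields a gauge $\Acal'$ on the pairs $(b,x)$, which we refine so that it dominates $\Acal$. Let $\Acal_0$ and $V'$ be given by the liftability of $F'$ for $\Acal'$.

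Step 2: we estimate the error of $V'$ on $M_b$. Fix $\xi$ with $\varrho>0$, and let $x\in F'_b$ be nearest to $q$. Lifting $(\beta,\nabla V'(x))$ to $(b,x,\xi)$ and using $\Lip\nabla V'\le C$, we find $\zeta_0$ with
\[
|(\beta,\zeta_0)|_\Bcal\le C,\qquad\norm{\de q(\beta,\zeta_0)-\nabla V'(q)}\le C\varrho .
\]
Let $\zeta(\xi)$ consist of the first $k$ coordinates of $\nabla V'(q)$. Then $\norm{\zeta-\zeta_0}\le C\varrho$, and \eqref{eq:regular} gives $|(\beta,\zeta)|_\Bcal\le C$. The error
\[
w(\xi)=\de q(\beta,\zeta(\xi))-\nabla V'(q(b,\xi))
\]
satisfies $\norm{w}\le C\varrho$. Since $\xi\notin Y_b$, the cell of $\Bcal$ is locally a product with $\R^k$, so mixed derivatives commute. Thus $w$ is locally Lipschitz, and almost everywhere
\[
Dw=\de(Dq)(\beta,\zeta)+Dq\,D\zeta-D(\nabla V'\circ q).
\]
The first term is bounded because the entries of $Dq$ are bounded and listed in $\Bcal$. The others are bounded because $\nabla V'$ is Lipschitz.

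Write $w=\mathsf n+Dq\,\zeta_1$ with $\mathsf n$ orthogonal to the range of $Dq$. Then $\norm{\mathsf n}+\norm{\zeta_1}\le C\varrho$. The projection onto that range has derivative at most $C/\varrho$, so $\mathsf n$ is $C$-Lipschitz on $\Ball(\xi,c\varrho)$. Also, $\nabla V'(q)+\mathsf n=\de q(\beta,\zeta-\zeta_1)$, whence
\begin{align}\label{eq:corrected}
|(\beta,\nabla V'(q)+\mathsf n)|_\Acal\le|(\beta,\zeta-\zeta_1)|_\Bcal\le C.
\end{align}

Step 3: we realize $\mathsf n$ as a gradient. Regard $\mathsf n$ as a function on the closed set $M_b\cup F'_b$, equal to zero on $F'_b$. Let $p,p'$ be two points of this set, and let $\varrho$ be the larger of their distances to $F'_b$. If $\norm{p-p'}\ge c\varrho$, the inequalities of Lemma~\ref{lm:whitney} follow from $\norm{\mathsf n}\le C\varrho$. Otherwise, both points lie on the graph over one of the balls of Step 1. There $\mathsf n$ is $C$-Lipschitz, and normality and \eqref{eq:regular} give $|\ip{\mathsf n(p)}{p-p'}|\le C\varrho\cdot\norm{p-p'}^2/\varrho$. Let $W$ be given by Lemma~\ref{lm:whitney}. Then $V=V'+W$ satisfies \eqref{eq:lift} on $F'_b$, because $\nabla W$ vanishes there, and on $M_b\setminus F'_b$ by \eqref{eq:corrected}.
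\end{proof}

\begin{lemma}\label{lm:potential}
For a tame family $\{f_\alpha\}$, there is a gauge $\Acal_0$ on the space of triples $(\alpha,p,a)$, $p\in\R^n$, $a\in\R$, with the following property. If $N>0$ and $|(0,e,\eta)|_{\Acal_0}\le N$ at $(\alpha,p,a)$, then some $V\in\mathcal C^1(\R^n)$ satisfies
\[
\nabla V(p)=e,\qquad\Lip\nabla V\le CN,\qquad|\ip{\nabla V}{\nabla f_\alpha}-\eta|\le CN|f_\alpha-a|,
\]
the last inequality on the whole domain of $f_\alpha$.
\end{lemma}
\begin{proof}
Let $b=(\alpha,p,a)$. Take a gauge that lists $f_\alpha(p+x)-a$ and the coordinates of $x$, and is compatible with the domain of the first function. Apply Theorem~\ref{thm:lift} to $(0,e,\eta)/N$, and multiply the resulting function by $N$ to obtain $V_0$. The listed coordinates force $\nabla V_0(0)=0$. Since the lifted vector has no $\alpha$-component, the derivative of the first function along it is $\ip{e+\nabla V_0(x)}{\nabla f_\alpha(p+x)}-\eta$. Set $V(z)=\ip{e}{z}+V_0(z-p)$.
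\end{proof}

\subsection{Sheets}
The floors of narrow valleys, the crests of ridges and the plateaus of $f$ are recorded by finitely many pieces of the following kind.

\begin{definition}(Sheet)
Let $\emptyset=X_{-1}\subset X_0\subset\dots\subset X_n=\R^n$ be closed sets. A sheet of dimension $k$ is a set
\[
\{(q(\xi),\phi(\xi))\mid\xi\in U\}\subset(X_k\setminus X_{k-1})\times\R,
\]
where $q$ parameterizes a fiber of a $k$-graph and $\phi$ is analytic. Its point $(q,\phi)$ has level $\phi$ and radius $\varrho=\dist(q,X_{k-1})$. A sheet of dimension zero has at most one point, and its radius is infinite.
\end{definition}

\begin{lemma}\label{lm:sheets}
Let $\Tcal$ be a tame family. Every $f\in\Tcal$ has sets $X_k$ and sheets, indexed by a finite set independent of $f$, such that the following hold with a constant $C$ independent of $f$.
\begin{enumerate}
\item The sheets cover $\R^n\times\{0\}$ and the graph of $f$.
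\end{enumerate}
At every point $(q(\xi),\phi(\xi))$ of a sheet of dimension $k\ge1$:
\begin{enumerate}
\setcounter{enumi}{1}
\item The radius is finite, $\Ball(\xi,\varrho/C)\subset U$, and on this ball
\[
\norm{Dq}+\varrho\norm{D^2q}\le C,\qquad\varrho\norm{D\phi}+\varrho^2\norm{D^2\phi}\le C|\phi(\xi)|.
\]
\item For every unit vector $\zeta\in\R^k$, some $V\in\mathcal C^1(\R^n)$ satisfies
\[
\nabla V(q(\xi))=Dq(\xi)\zeta,\quad\Lip\nabla V\le\frac C\varrho,\quad|\ip{\nabla V}{\nabla f}-D\phi(\xi)\zeta|\le\frac C\varrho|f-\phi(\xi)|.
\]
\item Some sheet of smaller dimension contains a point $(q',\phi')$ with $\norm{q'-q(\xi)}=\varrho$ and $|\phi'-\phi(\xi)|\le C\varrho\norm{D\phi(\xi)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every set below depends tamely on $\alpha$, which is suppressed. By downward induction, we construct closed sets $X_k\ni0$ of dimension at most $k$. We also construct sets $\Xi_k\subset X_k\times\R$ that contain $X_k\times\{0\}$ and have finite fibers over $X_k$. Let $\Xi_n$ be the union of $\R^n\times\{0\}$ and the graph of $f$.

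Let $k\ge1$. The set $\Xi_k$ is a finite union of graphs of tame functions. By Lemma~\ref{lm:graphs}, it consists of finitely many pieces $\{(q(\xi),\phi(\xi))\mid\xi\in U\}$ and a remainder that lies over a set of dimension less than $k$. For each piece, take a gauge on the pairs $(\alpha,\xi)$ that lists $\phi$ and the entries of $D\phi$ and $Dq$. Let it also dominate the gauge of Lemma~\ref{lm:potential} through $(\alpha,\xi)\mapsto(\alpha,q,\phi)$. Let $Y$ be the corresponding set of Lemma~\ref{lm:gauge}, enlarged by $\partial U$.

Define $X_{k-1}$ as the closure of the union of the origin, the projection of the remainder, and all the sets $q(Y\cap U)$ and $\overline{q(U)}\setminus q(U)$. The sheets of dimension $k$ are the pieces with their parts over $X_{k-1}$ removed. As in the proof of Theorem~\ref{thm:lift}, $\varrho\le C\dist(\xi,Y)$. Statement 2 now follows from Lemma~\ref{lm:gauge} and Gronwall's inequality, and Statement 3 from Lemma~\ref{lm:potential}.

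Statement 4 rests on a parametric form of the finiteness of asymptotic critical values \cite{KOS00}. For each piece and each $x\in\R^n$ there is a finite set $K(x)$, depending tamely on $x$, with
\begin{align}\label{eq:sard}
\dist(\phi(\xi),K(x))\le C\norm{q(\xi)-x}\,\norm{D\phi(\xi)}.
\end{align}
To see this, list $\phi(\xi)-a$ and the coordinates of $q(\xi)-x$ in a gauge on the variables $(\alpha,x,a,\xi)$. Apply Statement 1 of Lemma~\ref{lm:gauge} to eliminate $\xi$, and Statement 2 in the variable $a$ to obtain $K(x)$. If $a=\phi(\xi)\notin K(x)$, the unit vector in the direction $a$ has a lift $\zeta$ with $D\phi\,\zeta=1$ and $\norm{\zeta}\le C\norm{q-x}/\dist(a,K(x))$. This proves \eqref{eq:sard}.

Let $\Xi_{k-1}$ consist of the part of $\Xi_k$ over $X_{k-1}$ and all the sets $\{x\}\times K(x)$ with $x\in X_{k-1}$. At the last stage $\Xi_0$ is finite, and its points are the sheets of dimension zero. By construction, $\Xi_k$ is covered by sheets of dimension at most $k$. This gives Statement 1. Choosing $x\in X_{k-1}$ nearest to $q(\xi)$ in \eqref{eq:sard} gives Statement 4.
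\end{proof}

\section{Robustness of Stochastic Gradient Dynamics}
\subsection{Overdamped and Underdamped Langevin Diffusions}
We treat both diffusions together by means of a mass $m\ge0$:
\begin{align}\label{eq:sde}
\begin{aligned}
m=0:&\qquad\de z=-\nabla\Jcal(z)\,\de t+S(t)\,\de B,\qquad v=0,\\
m>0:&\qquad\de z=v\,\de t,\qquad m\,\de v=-(\nabla\Jcal(z)+v)\,\de t+S(t)\,\de B.
\end{aligned}
\end{align}
The initial state is deterministic. The matrix $S$ is any progressively measurable process with $\norm{SS^\top}\le\sigma^2$, where $\sigma>0$. The \emph{energy} is $H=\Jcal(z)+\frac m2\norm{v}^2$. The noise $G\Sigma(t)\de B$ of \cite{CJS25}, with bounded $G$ and $\Sigma$, is a special case. Their underdamped diffusion with constant parameters takes the form \eqref{eq:sde} after division by the damping coefficient, with a constant multiple of their objective as $\Jcal$.

To \emph{normalize} the band $[a,a+h]$, put $x=z/\sqrt h$, $f(x)=(\Jcal(\sqrt h\,x)-a)/h$ and $y=(H-a)/h$. This preserves the form of \eqref{eq:sde}, the time and the mass. It divides $v$, $\sigma$ and the gradient by $\sqrt h$. In the normalized system we also allow a progressively measurable input $u$, which means that $S\,\de B$ is replaced by $u\,\de t+S\,\de B$.

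The next two definitions retain what is needed from a sample path.

\begin{definition}(Test)
A test for $f$ at $p\in\R^n$, with size $r>0$, rate $\eta\in[-1,1]$ and level $a\in[-1,2]$, is a function $V\in\mathcal C^1(\R^n)$ such that $e=\nabla V(p)$ has norm at most one, $\Lip\nabla V\le1/r$, and $r\ip{\nabla V}{\nabla f}\ge\eta-|f-a|$ on the domain of $f$.
\end{definition}
For a test and a time interval $[s,t]$, put
\begin{align*}
\Phi(s,t)&=\Big\langle e,\,x(t)-x(s)-\int_s^tu\Big\rangle+\frac{\eta(t-s)}r\\
&\quad-\frac1r\Big(\norm{x(s)-p}^2+\norm{x(t)-p}^2+\int_s^t\big(|y-a|+\norm{x-p}\norm u\big)\Big).
\end{align*}
The interval \emph{fits} the test if $t-s\le r^2$ and $x([s,t])\subset\Ball(p,r)$.

\begin{definition}($\nu$-Run)\label{def:run}
Let $f\in\Tcal$, $m\ge0$ and $\ell>0$. Let $x$ be a continuous path in the domain of $f$, defined on a compact interval. If $m>0$, let $x$ be $\mathcal C^1$ and $v=\dot x$; otherwise let $v=0$. Suppose that $y=f(x)+\frac m2\norm v^2$ stays in $[0,1]$ and that $\int\norm u^2\le4$. These data form a $\nu$-run if the following hold.
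\begin{enumerate}
\item For every test of dyadic size $r\ge\ell$ and every interval that fits it,
\begin{align}\label{eq:run1}
\Phi(s,t)\le\nu r+\frac{2m}r\int_s^t\norm v^2+3m(\norm{v(s)}+\norm{v(t)}).
\end{align}
\item If $m=0$, then $\ell\norm{\nabla f(x)}\le\nu$. If $m>0$, then $\ell=\sqrt m$ and
\begin{align}\label{eq:run2}
\Big|y(t)-y(s)+\int_s^t\big(\norm v^2-\ip uv\big)\Big|\le\nu\qquad\text{whenever }0\le t-s\le m.
\end{align}
\end{enumerate}
\end{definition}

\begin{lemma}\label{lm:typical}
Let $\nu\in(0,1)$. Consider a solution of the normalized system with input $u$ on $[0,\tau]$, where $\tau\le T$ is a stopping time. If $m>0$, let $\ell=\sqrt m$. If $m=0$, let $\ell>0$ be a constant with $\ell\norm{\nabla f(x)}\le\nu$ on $[0,\tau]$. There is $C=C(n,\nu)$ such that, outside an event of probability at most
\[
C(2+T/\ell^2)^{n+2}e^{-1/(C\sigma^2)},
\]
the following holds. If $\int_0^\tau\norm u^2\le4$, the solution is a $\nu$-run on every compact subinterval of $[0,\tau]$ on which $0\le y\le1$.
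\end{lemma}
\begin{proof}
Fix $\kappa>0$, small in terms of $n$ and $\nu$. We may assume $\sigma\le\kappa$, since otherwise the bound is trivial. All stochastic integrals are stopped at $\tau$. Put $\Theta=T/\ell^2$, and let $\tau_0$ be the first time at which $y\in[0,1]$.

Step 1: we prove \eqref{eq:run2} and the bound
\begin{align}\label{eq:range}
\norm{x(t)-x(\tau_0)}\le C\ell(2+\Theta)\qquad\text{whenever }y(t)\in[0,1].
\end{align}
If $m=0$, the drift moves $x$ by at most $T/\ell+2\sqrt T$. The noise moves it by at most $\sqrt T$, except with probability $Ce^{-c/\sigma^2}$. This gives \eqref{eq:range}.

If $m>0$, It\^o's formula gives
\begin{align}\label{eq:energy}
\de y=\Big(\ip uv-\norm v^2+\frac{\Tr(SS^\top)}{2m}\Big)\de t+\ip v{S\,\de B}.
\end{align}
For integers $0\le i\le\Theta$, let $\tau_i$ be the first time $t\ge im$ with $y(t)\in[0,1]$. By the exponential martingale inequality, except with probability $2(1+\Theta)e^{-2\kappa^2/\sigma^2}$,
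\[
\Big|\int_{\tau_i}^t\ip v{S\,\de B}\Big|\le\kappa+\kappa\int_{\tau_i}^t\norm v^2\qquad\text{for all }i\text{ and all }t\ge\tau_i.
\]
When $y(t)\in[0,1]$, \eqref{eq:energy} and Young's inequality then give $\int_{\tau_i}^t\norm v^2\le C(n)(1+(t-\tau_i)/m)$. For $i=0$, this implies \eqref{eq:range}. For $i=\lfloor s/m\rfloor$ and $t-s\le m$, it bounds the left side of \eqref{eq:run2} by $C(n)\kappa\le\nu$.

Step 2: we prove \eqref{eq:run1}. For each dyadic $r\ge\ell$, divide the tests into classes by a grid, so that within a class $p$ varies by at most $\kappa r$ and $(e,\eta,a)$ by at most $\kappa$. Choose a representative $V$, with center $p$, in each nonempty class, and set
\[
N(t)=\int_{\tau_0}^t\mathbf 1_{\{\norm{x-p}\le2r\}}\ip{\nabla V(x)}{S\,\de B}.
\]
Its quadratic variation grows at rate at most $9\sigma^2$. Split $[\tau_0,T]$ into blocks of length at most $\min\{r^2,T\}$. Given $\mathcal F_{\tau_0}$, the probability that $N$ changes by more than $\kappa r$ within time $r^2$ is at most
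\[
2(1+\Theta)\exp\big(-c\kappa^2\max\{1,r^2/T\}/\sigma^2\big).
\]
By \eqref{eq:range}, only $C(2+\Theta)^n$ classes of each size are relevant, and they are determined by $x(\tau_0)$. Summing over these classes and over $r$ gives the stated probability.

Outside these events, let $[s,t]$ fit a test, and let $V$ be its representative. Then
\[
V(x(t))-V(x(s))\le\int_s^t\ip{\nabla V}{u-\nabla f}+\kappa r+\mathcal E .
\]
If $m=0$, we may take $\mathcal E=n\sigma^2r/2$, by It\^o's formula for mollifications of $V$. If $m>0$, integration by parts in $m\int\ip{\nabla V(x)}{\de v}$ gives $\mathcal E=\frac mr\int_s^t\norm v^2+3m(\norm{v(s)}+\norm{v(t)})$. Expand $V$ and $\nabla V$ about $p$, and use the definition of a test together with $|f(x)-a|\le|y-a|+\frac m2\norm v^2$. This yields \eqref{eq:run1} for the representative, with $C(n)\kappa$ in place of $\nu$. Since $\int_s^t\norm u\le2r$, returning to the original test changes $\Phi(s,t)$ by at most $C(n)\kappa r$.
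\end{proof}

\subsection{A Pathwise Energy Inequality}
This subsection is deterministic. In Lemmas~\ref{lm:motion}--\ref{lm:summit}, we fix a tame family, a sequence of $\nu_j$-runs with $\nu_j\to0$, and a nonprincipal ultrafilter on the indices $j$. Times, points, sizes and tests are sequences, with $j$ suppressed. Limits are taken along the ultrafilter, and assertions are understood to hold for a set of indices in it. In particular, a choice among finitely many alternatives, such as the index of a sheet, can be made independent of $j$.

We write $r\lesssim r'$ if $\lim r/r'<\infty$, $r\ll r'$ if $\lim r/r'=0$, and $r\asymp r'$ if $r\lesssim r'\lesssim r$. We write $a\approx a'$ if $\lim(a-a')=0$. The first lemma says that a run cannot move unless time passes and either its energy changes or the input acts.

\begin{lemma}\label{lm:motion}
Let $r\gg\ell$.
\begin{enumerate}
\item If $r$ is dyadic and $[s,t]$ fits a test of size $r$, then $\lim\Phi(s,t)/r\le0$.
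\item Suppose that $t-s\lesssim r^2$, $\int_s^t\norm u\ll r$, and $\int_s^t|y-a|\ll r^2$ for some $a\in[0,1]$. Then $\diam x([s,t])\ll r$. In particular, this holds whenever $t-s\ll r^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Statement 1 is immediate if $m=0$. If $m>0$, summing \eqref{eq:run2} over consecutive intervals gives $\int_s^t\norm v^2\le8+2\nu(t-s)/m$. The integral term in \eqref{eq:run1} is therefore $o(r)$. Also, on an interval of length $m$, the path moves by $O(\ell)$, and $m\norm v=O(\ell)$ at some time. If $t-s\le2m$, then $\Phi(s,t)\le O(\ell)$ directly. Otherwise, move $s$ and $t$ inward by at most $m$ to such times. This decreases $\Phi$ by at most $O(\ell)$, and \eqref{eq:run1} applies.

Suppose that Statement 2 fails. By shortening the interval and changing $r$ by a bounded factor, we may assume that $r$ is dyadic, $t-s\le r^2$, and $r\lesssim\diam x([s,t])\le r/2$. The limits $\bar x=\lim(x(\tau)-x(s))/r$ with $\tau\in[s,t]$ form an uncountable set, because their norms fill an interval.

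Use the sheets of $f-a$. For each $\bar x$, choose $\tau$, and let $k$ be minimal with $\dist(x(\tau),X_k)\ll r$. Let $q\in X_k$ be nearest to $x(\tau)$. Then $(q,0)$ lies on a sheet of dimension $k$ and has radius $\varrho\gtrsim r$. Uncountably many $\bar x$ are assigned to the same sheet, which must have positive dimension. Fix one of them that is an accumulation point of the others.

Let $\bar x'$ be another, with data $\tau'$ and $q'=q(\xi')$, and put $\zeta=(\xi'-\xi)/\norm{\xi'-\xi}$. If $\bar x'$ is close to $\bar x$, Statement 2 of Lemma~\ref{lm:sheets} gives $\ip{Dq(\xi)\zeta}{q'-q}\ge c\norm{q'-q}$. It also gives $D\phi(\xi)=0$. Let $V$ be given by Statement 3 of that lemma. For a constant $c>0$ independent of $\bar x'$, both $cV$ and $-cV$ are tests for $f$ at $q$, with size $r$, rate zero and level $a$. Apply Statement 1 of the present lemma between $\tau$ and $\tau'$. We obtain $c\norm{\bar x'-\bar x}\le\norm{\bar x'-\bar x}^2$, which is false for $\bar x'$ close to $\bar x$.
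\end{proof}

\begin{lemma}\label{lm:dichotomy}
Let $p\in\R^n$, $a\in[0,1]$ and $r>0$. Call a point $(q,\phi)$ of a sheet of $f$ \emph{near} if $\norm{q-p}\lesssim r$ and $\phi\approx a$. Suppose that a sheet of dimension $k$ has a near point with radius $\varrho\lesssim r$. Then at least one of the following holds.
\begin{enumerate}
\item A sheet of dimension less than $k$ has a near point with radius $\varrho\gg r$.
\item There is a test at $p$ with size $r$, level $\approx a$ and $\lim\eta>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The number $\varrho\norm{D\phi}$ is bounded by Lemma~\ref{lm:sheets}. If its limit is positive, take $V$ from Statement 3 of that lemma, with $D\phi\,\zeta=\norm{D\phi}$. For a small constant $c$, the function $c(\varrho/r)V$ is a test at $p$ with size $r$, level $\phi$ and rate $c\varrho\norm{D\phi}$. If the limit is zero, Statement 4 gives a near point on a sheet of smaller dimension. Either its radius is $\gg r$, or the argument can be repeated. The process ends because radii are infinite in dimension zero.
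\end{proof}

Let $A(t)$ be the integral of $\norm u^2$ from the start of the run to $t$, and put $\psi_\lambda=y-\lambda A$.

\begin{lemma}\label{lm:summit}
For every constant $\lambda>1/4$ and all times $s<t$, we have $\lim(\psi_\lambda(t)-\psi_\lambda(s))\le0$.
\end{lemma}
\begin{proof}
Say that $\psi_\lambda$ \emph{rises} on $[s,t]$ if this limit is positive. Call $t$ a \emph{summit} if there are a constant $\lambda>1/4$ and a time $s<t$ such that $\psi_\lambda$ rises on $[s,t]$ and $\psi_\lambda(t)=\max_{[s,t]}\psi_\lambda$. The \emph{height} of the summit is $\lim y(t)$.

Suppose that $\psi_\lambda$ rises on $[s,t]$. For each real number $b$ strictly between $\lim\psi_\lambda(s)$ and $\lim\psi_\lambda(t)$, let $\tau_b$ be the first time after $s$ at which $\psi_\lambda=b$. This time is a summit, and its height $b+\lambda\lim A(\tau_b)$ is strictly increasing in $b$. Hence
\begin{align}\label{eq:many}
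\text{every rise contains summits of uncountably many heights.}
\end{align}
We assume that a rise exists and derive a contradiction. A sheet \emph{carries} a summit $t$ if it has a point $(q,\phi)$ with
\[
\phi\approx y(t),\qquad\norm{q-x(t)}+\ell\ll\varrho .
\]

Step 1: every summit is carried by a sheet. Put $p=x(t)$ and $a=y(t)$, and let $r\in[\ell,2\ell)$ be dyadic. A near point with radius $\gg r$ carries $t$. By Lemma~\ref{lm:dichotomy}, it therefore suffices to find a near point and to exclude its second alternative. If $m=0$, the point $(p,f(p))$ is near, and the second alternative contradicts $\ell\norm{\nabla f(p)}\le\nu$.

Let $m>0$, and let $s,\lambda$ be as in the definition of a summit. For $\max\{s,t-m\}\le\tau\le t$, \eqref{eq:run2} gives
\[
0\le\psi_\lambda(t)-\psi_\lambda(\tau)\le\nu-\int_\tau^t\big(\norm v^2-\ip uv+\lambda\norm u^2\big).
\]
The quadratic form is positive definite. Hence $s<t-m$ and $\int_{t-m}^t(\norm v^2+\norm u^2)\approx0$. On $[t-m,t]$, we thus have $y\approx a$ and $\norm{x-p}\ll\ell$ uniformly. The first and last thirds of this interval contain times $s'$ and $t'$ at which $m\norm v^2\approx0$. The point $(x(t'),f(x(t')))$ is near. For any test at $p$ with size $r$ and level $\approx a$, inequality \eqref{eq:run1} on $[s',t']$ gives $\lim\eta\le0$.

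Step 2: we choose a summit. The \emph{rank} of a summit is the least dimension of a sheet that carries it. Summits of rank zero have finitely many heights, so by \eqref{eq:many} the largest rank $k$ is positive. Fix a summit $t$ of rank $k$, with its data $s$ and $\lambda$, and put $p=x(t)$. Let $\varrho$ be the radius of a point carrying it on a sheet of dimension $k$, and let $r\in(\varrho/4,\varrho/2]$ be dyadic. Then $r\gg\ell$. The first alternative of Lemma~\ref{lm:dichotomy} would lower the rank. Therefore
\begin{align}\label{eq:positive}
\text{there is a test at }p\text{ with size }r\text{, level }\approx y(t)\text{ and }\lim\eta>0.
\end{align}

Points of $\Ball(p,r)$ are at distance $\gtrsim r$ from $X_{k-1}$. So every summit located in this ball is carried, on a sheet of dimension at most $k$, by a point of radius $\gtrsim r$. Let $\tau,\tau'$ be two such summits carried by the same sheet, the first at a point of radius $\varrho_\tau$. Then
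\begin{align}\label{eq:same}
\norm{x(\tau')-x(\tau)}\ll\varrho_\tau\quad\Longrightarrow\quad y(\tau')\approx y(\tau).
\end{align}
This is clear in dimension zero. In positive dimension, the radius is a $1$-Lipschitz function of the position. The two radii thus have ratio tending to one, and the carrying points are at distance $\ll\varrho_\tau$. Statement 2 of Lemma~\ref{lm:sheets} gives \eqref{eq:same}.

Step 3: there is no fast rise near $p$. Suppose that $\tau'-\tau\ll r^2$ and $x(\tau')\in\Ball(p,r/2)$. By Lemma~\ref{lm:motion}, $\diam x([\tau,\tau'])\ll r$. By \eqref{eq:same}, the summits in $[\tau,\tau']$ have finitely many heights. By \eqref{eq:many}, no $\psi_\mu$ with $\mu>1/4$ rises on $[\tau,\tau']$. In particular, $t-s\gtrsim r^2$. Using Lemma~\ref{lm:motion} again, we find a constant $\theta\in(0,1]$ such that
\[
I=[t-\theta r^2,t]\subset[s,t],\qquad x(I)\subset\Ball(p,r/4).
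\]

Step 4: no $\psi_\mu$ with $\mu>1/4$ rises on a subinterval of $I$. Otherwise, consider the first hitting times $\tau_b$ of such a rise. The bounded functions
\[
\vartheta(b)=\lim(\tau_b-t)/r^2,\qquad\bar A(b)=\lim A(\tau_b)
\]
are nondecreasing, so both are differentiable almost everywhere. For an uncountable set of such $b$, the summits $\tau_b$ are carried by one sheet of dimension at most $k$. Their heights are distinct, so by \eqref{eq:same} the carrying points have radii $\asymp r$. Fix $b$ in this set that is a limit from the right of other elements $b'$. Below, $O(\cdot)$ and $o(\cdot)$ refer to $b'\downarrow b$, after the limit in $j$ has been taken.

Put $\Delta\vartheta=\vartheta(b')-\vartheta(b)$, $\Delta\bar A=\bar A(b')-\bar A(b)$, and
\[
X=\lim\frac{x(\tau_{b'})-x(\tau_b)}r,\qquad W=\lim\frac1r\int_{\tau_b}^{\tau_{b'}}u,\qquad\Delta y=\lim\big(y(\tau_{b'})-y(\tau_b)\big).
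\]
Then $\Delta\vartheta$ and $\Delta\bar A$ are $O(b'-b)$, and $\norm W^2\le\Delta\vartheta\,\Delta\bar A$.

For any constant $\delta>0$, the shortest subinterval of $I$ on which $x$ moves by $\delta r$, or $\psi_\mu$ increases by $\delta$, has length $\gtrsim r^2$. This follows from Lemma~\ref{lm:motion} and Step 3. For $b'$ close to $b$, we therefore have $\norm{x-x(\tau_b)}\le\delta r$ and $b'-\delta\le\psi_\mu\le b'$ on $[\tau_b,\tau_{b'}]$. Thus the oscillations of $x/r$ and of $y$ on this interval are $o(1)$.

Evaluate $Dq$ and $D\phi$ at the point carrying $\tau_b$. Let $\Pi$ be the orthogonal projection onto the range of $\lim Dq$. Let $\gamma$ be the vector in that range with $\ip\gamma{\lim Dq\,\zeta}=\lim rD\phi\,\zeta$ for all $\zeta$. Taylor's formula on the sheet gives
\begin{align}\label{eq:taylor}
X=\Pi X+O(\norm X^2),\qquad\Delta y=\ip\gamma X+O(\norm X^2).
\end{align}
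Small constant multiples, of either sign, of the functions in Statement 3 of Lemma~\ref{lm:sheets} are tests of size $r$. The interval $[\tau_b,\tau_{b'}]$ fits them. Statement 1 of Lemma~\ref{lm:motion} and the oscillation bounds give
\begin{align}\label{eq:flow}
\Pi(X-W)+\gamma\,\Delta\vartheta=O(\norm X^2)+o(b'-b).
\end{align}
Since $X=o(1)$, \eqref{eq:taylor} and \eqref{eq:flow} imply $X=O(b'-b)$, and then
\[
\Delta y=\ip\gamma W-\norm\gamma^2\Delta\vartheta+o(b'-b)\le\tfrac14\Delta\bar A+o(b'-b).
\]
This contradicts $\Delta y=b'-b+\mu\,\Delta\bar A$.

Step 5: we reach a contradiction. Fix $\mu\in(1/4,\lambda)$. For every $\tau\in I$, the summit property and Step 4 give
\[
\lambda\lim(A(t)-A(\tau))\le\lim(y(t)-y(\tau))\le\mu\lim(A(t)-A(\tau)).
\]
Hence $\int_I\norm u^2\approx0$, and $y\approx y(t)$ uniformly on $I$. Statement 2 of Lemma~\ref{lm:motion} yields $\diam x(I)\ll r$. For the test in \eqref{eq:positive}, it follows that $\lim\Phi(t-\theta r^2,t)/r=\theta\lim\eta>0$. This contradicts Statement 1 of that lemma.
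\end{proof}

\begin{theorem}\label{thm:path}
For every tame family and every $\varepsilon>0$, there is $\nu\in(0,1/4)$ such that every $\nu$-run has the following properties for all $s<t$.
\begin{enumerate}
\item $y(t)-y(s)\le\varepsilon+\frac14\int_s^t\norm u^2$.
\item $\norm{x(t)-x(s)}\le(\ell+\sqrt{t-s})/\nu$.
\item Let $u=0$ and $t-s=r^2$, with $r\ge\ell/\nu$ dyadic. If there is a test at $x(s)$ with size $r$, level $y(s)$ and rate at least $\varepsilon$, then $\min_{[s,t]}y\le y(s)-\nu$.
\end{enumerate}
\end{theorem}
\begin{proof}
Otherwise, one of the properties fails along a sequence of $\nu_j$-runs with $\nu_j\to0$. Since $\int\norm u^2\le4$, failure of the first contradicts Lemma~\ref{lm:summit} with $\lambda$ close to $1/4$. Failure of the second contradicts Lemma~\ref{lm:motion} with $r=(\ell+\sqrt{t-s})/\nu$. If the third fails, then $y\approx y(s)$ uniformly on $[s,t]$, by Lemma~\ref{lm:summit}. Statement 2 of Lemma~\ref{lm:motion} gives $\diam x([s,t])\ll r$. Then $\lim\Phi(s,t)/r\ge\varepsilon$, contrary to its Statement 1.
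\end{proof}

\subsection{The Uniform Arrhenius Bound}
Conditioning on a rare event produces an input, and Theorem~\ref{thm:path} bounds the energy of that input from below. This gives the main result.

\begin{theorem}\label{thm:main}
For every tame family $\Tcal$ and every $\varepsilon\in(0,1)$, there is a constant $C$ with the following property. Let $\Jcal\in\Tcal$, $a\in\R$ and $h,T>0$. Consider a solution of \eqref{eq:sde} on $[0,\tau]$, where $\tau\le T$ is a stopping time. If $m>0$, put $\Theta=T/m$. If $m=0$, suppose that $\norm{\nabla\Jcal(z)}\le L$ on $[0,\tau]$ for a constant $L>0$, and put $\Theta=L^2T/h$. Then
\begin{align}\label{eq:main}
\Prob\big\{H(s)\le a\text{ and }H(t)\ge a+h\text{ for some }0\le s<t\le\tau\big\}\le(2+\Theta)^Ce^{-(2-\varepsilon)h/\sigma^2}.
\end{align}
\end{theorem}
\begin{proof}
Normalize the band, so that $a=0$ and $h=1$. Take $\nu$ from Theorem~\ref{thm:path} for $\varepsilon/8$, and put $\ell=\nu/L$ if $m=0$. Choose $C_1$ so that the probability in Lemma~\ref{lm:typical} is less than $\varepsilon/4$ whenever $\sigma^{-2}\ge C_1\log(2+\Theta)$. If this inequality fails, \eqref{eq:main} is trivial with $C=2C_1$.

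Otherwise, let $E$ be the event in \eqref{eq:main}, and suppose that $\Prob(E)>e^{-(2-\varepsilon)/\sigma^2}$. Apply Lemma~\ref{lm:girsanov} to $\Q=\Prob(\,\cdot\mid E)$. Under $\Q$, the process solves the system with input $u=Sw$, and $\E_\Q\int_0^T\norm u^2\le4-2\varepsilon$. By Markov's inequality, $\int_0^T\norm u^2\le4-\varepsilon$ with $\Q$-probability greater than $\varepsilon/4$.

Apply Lemma~\ref{lm:typical} under $\Q$. Since $\Q(E)=1$, some sample path contains a $\nu$-run on which $y$ goes from $0$ to $1$ and $\int\norm u^2\le4-\varepsilon$. Theorem~\ref{thm:path} gives $1\le\varepsilon/8+1-\varepsilon/4$, a contradiction.
\end{proof}

\begin{remark}
The exponent $2$ cannot be increased. Take $m=0$, $\Jcal=z^2/2$, $S=\sigma$ and $z(0)=0$, and stop when $\Jcal$ reaches $h$. Then $\Theta=2T$. The unstopped variable $z(T)$ is centered Gaussian with variance $\sigma^2(1-e^{-2T})/2$. Now let $h\to\infty$ with $T$ large and fixed.
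\end{remark}

\begin{remark}
Tameness cannot be replaced by smoothness, as the ratchet of \cite{But87} shows. Take $m=0$, $\Jcal=\sin z+z/8$ and $S=\sigma(2-\cos z)^{-1/2}$. The stationary current of $z$ modulo $2\pi$ has the sign of $-\int_0^{2\pi}\Jcal'/S^2\,\de z=\pi/(2\sigma^2)$. Hence $\Jcal(z(t))$ grows linearly in $t$ for every $\sigma>0$, although all derivatives of $\Jcal$ are bounded.
\end{remark}

\subsection{Robustness Analysis without Coercivity or Global Lipschitz Condition}
We now fix one objective.

\begin{assumption}\label{ass:J}
The function $\Jcal$ is tame and $\mathcal C^2$ on an open set $\Zcal\subset\R^n$. Its infimum $\Jcal^*$ is finite, and its sublevel sets are closed in $\R^n$.
\end{assumption}
The sublevel sets may be unbounded. For example, every polynomial that is bounded below satisfies the assumption. Put
\[
R_0=2+\norm{z(0)}+H(0)-\Jcal^*,\qquad\Lambda(t)=\log(R_0+t+\sigma+\sigma^{-1}).
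\]

\begin{theorem}\label{thm:overshoot}
Under Assumption~\ref{ass:J}, the solution of \eqref{eq:sde} almost surely exists and stays in $\Zcal$ for all time. For all $\varepsilon,\delta\in(0,1)$, with probability at least $1-\delta$ and for all $t\ge0$ simultaneously,
\begin{align}\label{eq:overshoot}
H(t)\le H(0)+\frac{\sigma^2}{2-\varepsilon}\log\frac1\delta+C\sigma^2\cdot
\begin{cases}\Lambda(t),&m=0,\\ \log(2+t/m),&m>0.\end{cases}
\end{align}
If $m=0$, then $C$ depends only on $\Jcal$ and $\varepsilon$. If $m>0$, it depends only on $\varepsilon$ and on a tame family containing $\Jcal$.
\end{theorem}
\begin{proof}
Assume $\Jcal^*=0$. If $m>0$, then $H(t)-n\sigma^2t/(2m)$ is a local supermartingale by \eqref{eq:energy}. Since $H\ge0$, both $H$ and $v$ are almost surely bounded on bounded time intervals before explosion. Then $z$ stays in a compact subset of $\Zcal$ on such intervals, so there is no explosion. Apply Theorem~\ref{thm:main} with $a=H(0)$, $T=2^im$ and failure probability $2^{-i-1}\delta$, for $i=0,1,\dots$. A union bound gives \eqref{eq:overshoot}.

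Let $m=0$, $T\ge1$ and $h\ge\sigma^2$. Take $\nu$ from Theorem~\ref{thm:path}, and put
\[
\bar h=K(H(0)+h),\qquad R=2\sqrt{\bar h}\,(1+\sqrt T)/\nu,
\]
where $K\ge1$ is twice the constant of Lemma~\ref{lm:typical}. Let $\tau$ be the first time at which $t=T$, $H=H(0)+h$, or $\norm{z-z(0)}=R$. Up to $\tau$, the state stays in a compact subset of $\Zcal$.

The maximum of $\norm{\nabla\Jcal}$ on $\{\norm z\le\rho,\ \Jcal\le\rho\}$ is a tame function of $\rho$, so it grows at most polynomially. Hence the gradient on $[0,\tau]$ has a bound $L$ with $\sqrt{\bar h}\le L\le(R_0+T+h)^C$, and
\begin{align}\label{eq:poly}
2+L^2T/h\le e^{C\Lambda(T)}(h/\sigma^2)^C.
\end{align}
Normalize the band $[0,\bar h]$, with $\ell=\nu\sqrt{\bar h}/L\le1$. By Lemma~\ref{lm:typical} and Statement 2 of Theorem~\ref{thm:path}, the displacement reaches $R$ with probability at most $C(2+L^2T/h)^{n+2}e^{-2h/\sigma^2}$. Theorem~\ref{thm:main}, with $\varepsilon/2$, bounds the probability that $H$ reaches $H(0)+h$. Absorbing the power of $h/\sigma^2$ in \eqref{eq:poly}, we obtain
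\begin{align}\label{eq:exit}
\Prob\{\tau<T\}\le\exp\big(C\Lambda(T)-(2-\varepsilon)h/\sigma^2\big).
\end{align}
Letting $h\to\infty$ excludes explosion. A union bound over $T=2^i$ gives \eqref{eq:overshoot}.
\end{proof}

To describe the decay of the energy, we need a notion of critical value that also accounts for the behavior of $\Jcal$ at infinity.

\begin{definition}(Singular Level)
A number $a$ is a regular level of $\Jcal$ if there are $K>0$ and $V\in\mathcal C^1(\R^n)$ with globally Lipschitz gradient such that $\ip{\nabla V}{\nabla\Jcal}\ge1-K|\Jcal-a|$ on $\Zcal$. All other numbers are singular levels.
\end{definition}

\begin{lemma}\label{lm:levels}
Under Assumption~\ref{ass:J}, there are finitely many singular levels. Let $\bar\Jcal$ be the maximum of these levels and $\Jcal^*$. There is $C_2\ge1$ such that every $a>\bar\Jcal$ admits $V_a\in\mathcal C^1(\R^n)$ with
\begin{align}\label{eq:level}
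\norm{\nabla V_a(0)}+\Lip\nabla V_a\le C_2,\qquad\ip{\nabla V_a}{\nabla\Jcal}\ge a-\bar\Jcal-C_2|\Jcal-a|.
\end{align}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lm:potential} with $p=e=0$ and $\eta=1$. By Statement 2 of Lemma~\ref{lm:gauge} in the variable $a$, we can take $N=C/\dist(a,Y)$ for a finite set $Y$. So all levels outside $Y$ are regular. Multiplication by $a-\bar\Jcal$ gives \eqref{eq:level} whenever $a-\bar\Jcal\le2\dist(a,Y)$. This covers all $a>\bar\Jcal$ outside a compact interval of regular levels. On that interval, use a finite cover: if $(V,K)$ works for $a$, then $(2V,2K)$ works for all levels within $1/(2K)$ of $a$.
\end{proof}

\begin{remark}\label{rm:levels}
Suppose that $\Jcal$ satisfies the $\Kcal$-PL condition $\norm{\nabla\Jcal}\ge\mu(\Jcal-\Jcal^*)$, where $\mu$ is continuous, strictly increasing and zero at zero. If $\Zcal=\R^n$ and $\nabla\Jcal$ is Lipschitz, a multiple of $\Jcal$ shows that each $a>\Jcal^*$ is regular. If instead $\Jcal$ is coercive, use a multiple of $\chi\Jcal$, where $\chi$ is smooth, compactly supported in $\Zcal$, and equal to one near $\{\Jcal\le a+1\}$. In both cases $\bar\Jcal=\Jcal^*$.
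\end{remark}

\begin{theorem}\label{thm:decay}
Under Assumption~\ref{ass:J}, there is $C=C(\Jcal,m)$ such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$ and for all $t>0$ simultaneously,
\begin{align}\label{eq:decay}
H(t)\le\min\big\{H(0),\ \bar\Jcal+CR_0^2\,t^{-1/C}\big\}+C\sigma^2\Big(\Lambda(t)+\log\frac1\delta\Big).
\end{align}
\end{theorem}
\begin{proof}
Fix $T\ge1$ and a large constant $C_1$, and put
\[
h_*=2R_0^2T^{-1/C_1}+C_1\sigma^2(\Lambda(T)+\log(1/\delta)).
\]
We show that $H\le\bar\Jcal+2h_*$ on $[T/2,T]$ with probability at least $1-\delta$. A union bound over $T=2^i$, combined with Theorem~\ref{thm:overshoot}, then gives \eqref{eq:decay}.

Take $\nu$ from Theorem~\ref{thm:path} for $\varepsilon=1/(4C_2)$. Put $h_i=(1-\nu)^i(H(0)-\bar\Jcal)$, and let $N\ge0$ be minimal with $h_N\le h_*$. Then $N\le C\Lambda(T)$. If $m=0$, take $\tau$ and $L$ from the proof of Theorem~\ref{thm:overshoot} with $h=h_*$. If $m>0$, take $\tau=T$. We discard three kinds of events:
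\begin{enumerate}
\item the event $\tau<T$;
\item an upward crossing of $[\bar\Jcal+h_*,\bar\Jcal+2h_*]$ before $\tau$;
\item for each $i<N$, the exceptional event of Lemma~\ref{lm:typical} for the band $[\bar\Jcal+h_i/2,\bar\Jcal+3h_i/2]$, with $\ell_i=\sqrt m$ if $m>0$ and $\ell_i=\nu\sqrt{h_i}/L\le1$ if $m=0$.
\end{enumerate}
By \eqref{eq:main}, \eqref{eq:poly} and \eqref{eq:exit}, their total probability is at most $\exp(C\Lambda(T)-ch_*/\sigma^2)$. This is at most $\delta$ if $C_1$ is large.

It remains to show that $H$ is at most $\bar\Jcal+h_*$ at some time in $[0,T/2]$. This is clear if $N=0$. Otherwise, let $t_i$ be the first time at which $H=\bar\Jcal+h_i$, and put $\rho_i=1+\norm{z(t_i)}$. Let $r_i$ be the least dyadic number that is at least $\rho_i/\sqrt{h_i}+\ell_i/\nu$.

In the $i$th normalized band, $y(t_i)=1/2$. By Statement 1 of Theorem~\ref{thm:path}, the solution stays in this band until $\min\{t_{i+1},T\}$. For $a=\bar\Jcal+h_i$, \eqref{eq:level} shows that $x\mapsto V_a(\sqrt{h_i}\,x)/(C_2r_ih_i)$ is a test at $x(t_i)$ with size $r_i$, level $1/2$ and rate $1/C_2$. As long as $t_i+r_i^2\le T$, Statements 3 and 2 of Theorem~\ref{thm:path} give
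\[
t_{i+1}\le t_i+r_i^2,\qquad\rho_{i+1}\le C(\rho_i+\sqrt{h_i}).
\]
Thus $\rho_i\le C^iR_0$ and $r_i^2\le C(1+\rho_i^2/h_*)$. Since $h_*<R_0$ and $N\le1+C\log(R_0/h_*)$, these bounds sum to at most $(R_0^2/h_*)^{C_3}$, with $C_3$ independent of $C_1$. For $C_1\ge C_3\ge1$ this is at most $T/2$. The induction therefore continues up to $N$, and $t_N\le T/2$.
\end{proof}

\subsection{Necessity of the Logarithm}
An NSS estimate for the loss would bound $\Jcal(z(t))-\Jcal^*$, at each fixed time and with high probability, by a transient term and a function of $\sigma$ alone. No such estimate holds under Assumption~\ref{ass:J} and the PL condition, however small the covariance. On $\R^3$, consider
\begin{align}\label{eq:example}
\Jcal(z)=z_2^2\,\omega+z_3^2,\qquad\omega=\frac{k^2z_3^2}{1+k^2z_3^2},\qquad k=1+z_1^2.
\end{align}
The minimizers form the plane $z_3=0$. They lie at the bottom of a trench of depth $z_2^2$ and width $1/k$.

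\begin{theorem}\label{thm:example}
The function \eqref{eq:example} satisfies Assumption~\ref{ass:J}, $\norm{\nabla\Jcal}^2\ge2\Jcal$ and $\bar\Jcal=\Jcal^*=0$. Let $m=0$ and $z(0)=0$. For every $\delta\in(0,1)$ there is $c>0$ with the following property. For every $\sigma>0$ and all sufficiently large $T$, there are a deterministic, diagonal, piecewise constant $S$ with $\norm{SS^\top}\le\sigma^2$ and a time $t\in[T,T+1]$ such that
\[
\Prob\{\Jcal(z(t))\ge c\,\sigma^2\log T\}\ge1-\delta .
\]
\end{theorem}
\begin{proof}
The partial derivatives are
\[
\partial_1\Jcal=4z_1z_2^2\,\omega(1-\omega)/k,\qquad\partial_2\Jcal=2z_2\omega,\qquad\partial_3\Jcal=2z_3+2z_2^2k^2z_3(1-\omega)^2.
\]
If $\omega\ge1/2$, then $(\partial_2\Jcal)^2+(\partial_3\Jcal)^2\ge2\Jcal$. If $\omega\le1/2$, then $(\partial_3\Jcal)^2\ge4z_3^2+8z_2^2\omega(1-\omega)\ge4\Jcal$. The function $V=(z_2^2+z_3^2)/2$ satisfies $\ip{\nabla V}{\nabla\Jcal}\ge2\Jcal$, so all positive levels are regular.

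Choose $K\ge1$ so that the square of a standard Gaussian variable lies in $[1/K,K]$ with probability at least $1-\delta/4$. Put $\kappa=1/(8\pi K^3)$ and
\[
S=\sigma\diag\big(1,\sqrt{\kappa T^{-1}\log T},0\big)\ \text{ on }[0,T],\qquad S=\sigma\diag(0,0,1)\ \text{ afterwards}.
\]
On $[0,T]$, the state stays in the plane $z_3=0$, where the drift vanishes. Let $E$ be the event that $z_1(T)^2/(\sigma^2T)$ and $z_2(T)^2/(\kappa\sigma^2\log T)$ both lie in $[1/K,K]$. Then $\Prob(E)\ge1-\delta/2$.

On $[T,T+1]$, both $z_1^2$ and $z_2^2$ are nonincreasing, with derivatives at least $-2z_2^2$ and $-4z_2^2$, respectively. Put $k_0=\sigma^2T/(2K)$. On $E$ and for large $T$, it follows that
\[
k_0\le k\le4K^2k_0,\qquad z_2^2\ge e^{-4}K^{-1}\kappa\sigma^2\log T,
\]
and
\[
|\partial_3\Jcal-2z_3|\le\frac{z_2^2k}{1+k^2z_3^2}\le b(z_3),\qquad b(w)=\frac{\sigma^2\log T}{2\pi}\,\frac{k_0}{1+k_0^2w^2}.
\]
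Let $\Psi$ be the even $\mathcal C^2$ solution of
\[
\tfrac12\sigma^2\Psi''-b|\Psi'|=(1+k_0^2w^2)^{-1},\qquad\Psi(0)=\Psi'(0)=0.
\]
Since $2\sigma^{-2}\int_0^\infty b=\frac12\log T$, variation of constants gives $\sup|\Psi'|\le\pi\sqrt T/(\sigma^2k_0)$, which tends to zero. The drift of $z_3$ points toward zero, so $\E z_3^2\le\sigma^2$ on $[T,T+1]$. On $E$ we have $1-\omega\le(1+k_0^2z_3^2)^{-1}$. It\^o's formula for $\Psi(z_3)$ therefore yields
\[
\E\Big[\mathbf 1_E\int_T^{T+1}(1-\omega)\,\de t\Big]\le3\sigma\sup|\Psi'|\longrightarrow0.
\]
For large $T$, some $t\in[T,T+1]$ thus has $\Prob(E\cap\{\omega(z(t))<1/2\})\le\delta/2$. On the rest of $E$, $\Jcal(z(t))\ge z_2(t)^2/2\ge c\,\sigma^2\log T$.
\end{proof}

\section{Applications}
\subsection{Overparameterized Policy Optimization for the Linear Quadratic Regulator}
Consider the plant $\dot x=Ax+Fu$, with $(A,F)$ controllable, and weights $Q,R\succ0$. On the set $\mathcal G$ of gains $K$ for which $A-FK$ is Hurwitz, the cost is $\Jcal_1(K)=\Tr(P_K)$, where
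\[
(A-FK)^\top P_K+P_K(A-FK)+Q+K^\top RK=0.
\]
The robustness results of \cite{CJS25} for this cost use a learning rate that grows at least like the cube of the cost, or a damping that follows the Hessian. We keep both constant. As in \cite{OSS24}, we also allow the gain to be a linear network of depth $N\ge1$, with objective
\[
\Jcal_N(K_1,\dots,K_N)=\Jcal_1(K_N\cdots K_1).
\]
For $N\ge2$ this function is not coercive, because adjacent layers can be rescaled against each other.

\begin{theorem}
Let $N\ge1$, $m\ge0$ and $\sigma>0$. Along \eqref{eq:sde} with objective $\Jcal_N$, an initially stabilizing gain $K_N\cdots K_1$ almost surely remains stabilizing for all time, and \eqref{eq:overshoot} and \eqref{eq:decay} hold. For $N=1$, the level $\bar\Jcal$ is the optimal cost.
\end{theorem}
\begin{proof}
The set $\mathcal G$ is open and semialgebraic, and $\Jcal_1$ is rational and nonnegative on it. It is coercive \cite{BMM20} and satisfies the $\Kcal$-PL condition \cite{CJS24}. The sublevel sets of $\Jcal_N$ are preimages of compact sets under a polynomial map, so they are closed. Apply Theorems~\ref{thm:overshoot} and~\ref{thm:decay}, and Remark~\ref{rm:levels} for $N=1$.
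\end{proof}

\subsection{Polynomial Networks}
For a fixed architecture with polynomial activations, the empirical square loss is a nonnegative polynomial in the weights. Its degree is bounded independently of the data. The same is true for matrix and tensor factorization and for phase retrieval from squared measurements.

\begin{theorem}
For all $n$, $d$ and $\varepsilon\in(0,1)$, there is $C=C(n,d,\varepsilon)$ with the following property. For every nonnegative polynomial $\Jcal$ of degree at most $d$ on $\R^n$, every $m>0$, every initial state and every $\delta\in(0,1)$, the solution of \eqref{eq:sde} satisfies
\[
\Prob\Big\{\Jcal(z(t))\le H(0)+\frac{\sigma^2}{2-\varepsilon}\log\frac1\delta+C\sigma^2\log\Big(2+\frac tm\Big)\ \text{ for all }t\ge0\Big\}\ge1-\delta .
\]
\end{theorem}
\begin{proof}
These polynomials belong to one tame family and satisfy Assumption~\ref{ass:J}. Apply Theorem~\ref{thm:overshoot} and use $\Jcal(z)\le H$.
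\end{proof}
Thus the bound on the overshoot of noisy heavy-ball training does not depend on the data, the sample size or the conditioning of the loss.

\section{Conclusions}
On a globally subanalytic family of objectives, the probability of climbing an energy band obeys an Arrhenius upper bound with a polynomial prefactor, for every adapted noise of bounded covariance. For objectives satisfying Assumption~\ref{ass:J}, this yields robustness estimates for both Langevin diffusions without coercivity, a Lipschitz gradient or parameter tuning. The price is a factor $\log t$, which is unavoidable for the overdamped diffusion even under the PL condition. The constants come from a compactness argument and are not explicit. The results concern continuous time, and they do not cover losses, such as the logistic loss, that are not globally subanalytic. Two natural next steps are to estimate the constants in terms of dimension and degree, and to compute the singular levels of specific overparameterized models.

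\end{document}
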